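\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\D{\,\mathrm{d}}
\newcommand\cE{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp limits on the enhancement of microalgal growth\\
by flows and topographies in raceway ponds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much can hydrodynamics increase the growth of microalgae in a raceway pond? We answer this question for the Han model, under constant incident light and uniform biomass concentration. The mean growth rate is maximized jointly over all bottom topographies of given volume and all incompressible flows. The flows may be unsteady or random, and no momentum equation is imposed. For the three-state model we assume two inequalities on the rate constants, which the usual values satisfy by a wide margin. The supremum is then the steady growth rate at the mean light of the flat pond, or at the optimal light if the latter is smaller. In the first case we also obtain the asymptotically sharp trade-off between growth and stirring energy, and explicit rolls that attain it. For the usual slow reduction of the model, the supremum in a given pond is a concave envelope. Its maximizers keep each cell at one depth or move it between two, and the pairs of depths are nested. In both models, when the flow is optimized, the flat bottom is the unique best topography from a threshold optical depth on, and is not optimal below it. In a standard pond described by the reduced model, no flow and no topography raises gross growth by more than $7.4\%$, and perfect mixing lowers it.
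\end{abstract}

\paragraph{Keywords:} optimal control, microalgae, Han model, raceway pond, incompressible flow, shape optimization, flashing light, concave envelope

\section{Introduction}

Light is unevenly shared in an algal culture. Cells near the surface are saturated and damaged, while cells near the bottom are starved. Since photosystems have a memory, growth depends on the order in which a cell visits these regions. A pond designer can act on this order in two ways, by shaping the bottom and by stirring the water.

Bernard, Lu, Sainte-Marie and Salomon~\cite{BLSS} studied the first option. They coupled a slow reduction of the Han model~\cite{Han} with a laminar Saint--Venant flow, and proved that the flat bottom is a critical point of the mean growth rate in the periodic regime. With a paddle wheel, their computations give non-flat optima and gains of a fraction of a percent. They left open what happens when the whole raceway is turbulent, and whether the extra growth would pay for the extra energy.

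Related work deals with particular families of devices or light signals. Devices that permute the layers once per lap are analyzed in~\cite{BLS2}. In~\cite{BLS1}, they are optimized numerically together with the topography, for seven layers. For a closely related three-state model, Pap\'a\v{c}ek et al.~\cite{PCSR} showed that growth under fast light/dark cycles depends only on the mean light, and \v{C}elikovsk\'y et al.~\cite{CPCR} solved the reduced control problem in which the light is chosen freely. Two-level periodic signals in the Han model are studied in~\cite{FLB}. In a pond, however, the cells compete for the light, because one can rise only if another sinks. To our knowledge, the best growth allowed by this constraint has not been determined.

We determine it here, both for the three-state Han model and for its slow reduction. The admissible flows are restricted only by incompressibility, so our upper bounds cover turbulent transport and mixing devices. They are nevertheless approached by smooth steady flows. For the three-state model, under assumption~\eqref{eq:hyp} below, we obtain explicit formulas for a given pond and for the best pond (Theorem~\ref{thm:three}). When the mean light of the flat pond does not exceed the optimal light, we also find the exact leading-order loss caused by a large but finite stirring speed (Theorem~\ref{thm:energy}). For the reduced model, we identify the supremum and the geometry of the optimal exchanges (Theorem~\ref{thm:reduced}), and we solve the topography problem (Theorem~\ref{thm:topo}). It follows that in either model a non-flat bottom never maximizes a positive areal productivity, once the flow and the concentration are free (Corollary~\ref{cor:prod}). The conjecture of~\cite{BLSS} on purely laminar ponds concerns a smaller class of flows and is not addressed.

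Our method is to reduce the dynamical problem to a static one, in which the light distribution of the pond is split among groups of cells. Static problems of this type are known in economics as Bayesian persuasion~\cite{KG}, and we borrow their duality theory~\cite{DK}. Solutions that pool an interval of states appear in~\cite{Kol,DM}. Pairwise pooling is due to Rayo and Segal~\cite{RS}, and the case of a convex curve is treated in~\cite{NP}. The main new steps are the inequalities that justify the reduction for the three-state dynamics, the energy law, and the optimization of the topography. The proof of the energy law uses a test-function argument and roll flows that have close relatives in optimal heat transport~\cite{SFT,Tob}.

Section~\ref{sec:model} sets out the models. Section~\ref{sec:opti} contains the optimization results and their proofs. In Section~\ref{sec:num} we evaluate them for the pond of~\cite{BLSS}, and Section~\ref{sec:concl} lists some open questions.

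\section{Hydrodynamic and biological models}\label{sec:model}

\subsection{Ponds and incompressible flows}

Consider a raceway of length $L$, with a steady free surface $\eta(x)$, water depth $h(x)$ and constant extinction coefficient $\varepsilon$. We use the optical depth $y=\varepsilon(\eta(x)-z)$ as vertical coordinate. This change of variables has constant Jacobian. A \emph{topography} is a smooth function $H=\varepsilon h:\R/L\mathbb Z\to(0,\infty)$, and the pond is $\Omega_H=\{0<y<H(x)\}$. Fixing the volume amounts to fixing the mean optical depth
\[Y:=\frac1L\int_0^LH(x)\D x .\]

A \emph{flow} is a jointly measurable random process $(x_t,y_t)_{t\ge0}$ which is uniformly distributed in $\Omega_H$ at every time. It represents the path of a cell picked at random, and is a generalized incompressible flow in the sense of Brenier~\cite{Bre}. Examples are the smooth divergence-free fields tangent to the boundary, steady or not, and the same fields with a reflected Brownian term. The Saint--Venant flow of~\cite{BLSS}, with or without a permutation device, is another.

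Let $\sigma$ be the specific photon absorption and $\tau$ the turnover time. We measure time in units of $\tau$ and replace the light intensity $I$ by $u:=\tau\sigma I$. The Beer--Lambert law reads $u=u_se^{-y}$, with a constant $u_s>0$. For every flow and at every time, the law of $u$ is the atomless probability measure $\rho_H$ given by
\begin{equation}\label{eq:rho}
\rho_H(\varphi):=\int\varphi\D\rho_H=\frac1{LY}\int_0^L\!\!\int_0^{H(x)}\varphi(u_se^{-y})\D y\D x .
\end{equation}
We identify the number $Y$ with the flat topography $H\equiv Y$, and write $u_b:=u_se^{-Y}$. By Jensen's inequality, the mean light $\bar u_H$ satisfies
\begin{equation}\label{eq:jensen}
\bar u_H=\frac{u_s}{LY}\int_0^L(1-e^{-H})\D x\ \le\ \bar u_Y=\frac{u_s-u_b}{Y},
\end{equation}
with equality only for the flat topography.

\subsection{Photosystem dynamics}

Let $k_d>0$ and $k_r>0$ be the damage and repair constants, and set $\chi:=k_r\tau$ and $\kappa:=k_d/\chi$. The fractions $A,B,C$ of open, closed and inhibited photosystems obey the \emph{three-state model}
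\begin{equation}\label{eq:han}
\dot A=-uA+B,\qquad \dot C=k_duB-\chi C,\qquad A+B+C=1 .
\end{equation}
Whenever we use this model, we assume that
\begin{equation}\label{eq:hyp}
k_d<\tfrac12\qquad\text{and}\qquad \chi\le1 .
\end{equation}
The values in~\cite{BLSS} are $k_d=2.99\cdot10^{-4}$ and $\chi=1.7\cdot10^{-3}$.

The \emph{reduced model}, which is the one optimized in~\cite{BLSS,BLS1,BLS2}, is meant for light that varies slowly on the time scale $\tau$. In terms of $D=1-C$ it reads
\begin{equation}\label{eq:red}
\dot D=\chi\big(1-a(u)D\big),\qquad a(u):=1+\frac{\kappa u^2}{1+u}.
\end{equation}
Our results on this model need no restriction on the constants.

The rate of photosynthesis is $uA$ in~\eqref{eq:han}, and $g(u)D$ in~\eqref{eq:red}, where $g(u):=u/(1+u)$. In constant light both rates converge to
\[f(u):=\frac{g(u)}{a(u)}=\frac{u}{\Delta(u)},\qquad \Delta(u):=1+u+\kappa u^2 .\]
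The function $f$ increases up to the \emph{optimal light} $u_o:=\kappa^{-1/2}$ and then decreases. Since $f''=2(\kappa^2u^3-3\kappa u-1)/\Delta^3$, it is concave up to a point $u_i>u_o$ and convex afterwards. Its tangent $f_m(u):=f(m)+f'(m)(u-m)$ at $m>0$ satisfies
\begin{equation}\label{eq:tangent}
f_m(u)-f(u)=\frac{(u-m)^2\,\big[1+2\kappa m+\kappa(1-\kappa m^2)u\big]}{\Delta(m)^2\,\Delta(u)} .
\end{equation}

\begin{lemma}\label{lem:forget}
In both models, two solutions driven by the same measurable signal $u:[0,\infty)\to[0,u_s]$ approach each other exponentially, uniformly in the signal. If $A(0)>0$, then $A(t)\ge A_{\min}$ for all $t$, with $A_{\min}>0$ independent of the signal.
\end{lemma}

\begin{proof}
For~\eqref{eq:red} this follows from $a\ge1$. System~\eqref{eq:han} is the forward equation of a Markov chain with bounded rates, in which the transitions $C\to B\to A$ have fixed positive rates. Over one unit of time, the probability of ending in $A$ is therefore at least some $c>0$, from any state and for any signal. The propagator thus contracts the $\ell^1$ norm of zero-sum vectors by the factor $1-c$, and $A(t)\ge c$ for $t\ge1$. For $t\le1$ we have $A(t)\ge A(0)e^{-u_s}$.
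\end{proof}

\subsection{Mean growth rate}

Given a flow, we drive each model by $u=u_se^{-y_t}$ and write $\langle\,\cdot\,\rangle_T:=\frac1T\,\mathbb E\int_0^T\cdot\D t$. The gross growth rates of the three-state model and of the reduced model are
\[J_3:=\limsup_{T\to\infty}\langle uA\rangle_T=\limsup_{T\to\infty}\langle B\rangle_T,
\qquad J_1:=\limsup_{T\to\infty}\langle g(u)D\rangle_T .\]
The two expressions for $J_3$ agree because $B-uA=\dot A$. The net growth rate in physical units is $\bar\mu=kJ_i/\tau-R$, where $k$ is the yield factor and $R$ the respiration rate. By Lemma~\ref{lem:forget}, $J_i$ does not depend on the initial state. In particular, for the Saint--Venant flow, $J_1$ gives the periodic growth rate of~\cite{BLSS} before vertical discretization.

\section{Optimization problem}\label{sec:opti}

\subsection{Objective function and splittings}

For $i\in\{1,3\}$, we want to compute
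\[V_i(H):=\sup_{\text{flows in }\Omega_H}J_i
\qquad\text{and}\qquad
V_i^*(Y):=\sup_{H\text{ of mean }Y}V_i(H).\]
Let $\mathcal P$ be the compact space of probability measures on $[0,u_s]$. A cell that samples a light distribution $\nu\in\mathcal P$ infinitely fast grows at the rate
\[F_3(\nu):=f\Big(\int u\D\nu\Big)\qquad\text{or}\qquad F_1(\nu):=\frac{\nu(g)}{\nu(a)} .\]
Both functions are Lipschitz for the Wasserstein distance $W_1$. A \emph{splitting} of $\rho\in\mathcal P$ is a probability measure $\pi$ on $\mathcal P$ such that $\int\nu\D\pi(\nu)=\rho$. The splitting into Dirac masses describes a pond without vertical motion. The splitting $\pi=\delta_\rho$ describes \emph{perfect mixing}.

\begin{lemma}\label{lem:real}
Let $\pi$ be a splitting of $\rho_H$ and $i\in\{1,3\}$. There is a sequence of smooth steady divergence-free fields, tangent to $\partial\Omega_H$, along which $J_i\to\int F_i\D\pi$.
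\end{lemma}

The proof is given in Appendix~\ref{app:real}. We shall see that no flow does better than the best splitting.

\subsection{The three-state model}\label{sec:three}

As is classical for singular control problems~\cite{Kel}, we look for a state variable whose derivative does not involve the control. Set
\[n:=\frac1{1-k_d}\in(1,2),\qquad r:=\frac BA,\qquad s=s(r):=1+\frac rn,\qquad Z:=As^n .\]
From~\eqref{eq:han} we get $\dot r=s(u-r)+\chi(1/A-\Delta(r))$. Hence
\begin{equation}\label{eq:Zr}
\frac{\dot A}A=r-u,\qquad \frac{\dot r}s=u-r+\chi\Psi,\qquad \frac{\dot Z}Z=\chi\Psi,
\end{equation}
where
\[\Psi(Z,r):=\frac{s^{n-1}}Z-\frac{\Delta(r)}s=s^{n-1}\Big(\frac1Z-\frac1{Z_*(r)}\Big),
\qquad Z_*(r):=\frac{s^n}{\Delta(r)} .\]
With $b(r):=rs^{-n}$, we have $f=Z_*b$ and
\begin{equation}\label{eq:B}
B=Zb(r)=f(r)\,\frac Z{Z_*(r)}=f(r)\big(1-Zs^{1-n}\Psi\big).
\end{equation}
Direct differentiation gives
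\begin{equation}\label{eq:derivs}
\begin{gathered}
\frac{Z_*'}{Z_*}=-\frac{(2\kappa-k_d)r+\kappa(1-2k_d)r^2}{s\,\Delta(r)},\qquad
b'=\frac{1-k_dr}{s^{n+1}},\qquad b''=-\frac{2-k_dr}{s^{n+2}},\\
\partial_r^2\Psi=-\frac{k_d(1-2k_d)\,s^{n-3}}Z-\frac{2(\kappa-k_d+k_d^2)}{s^3}.
\end{gathered}
\end{equation}
Assumption~\eqref{eq:hyp} implies $\kappa\ge k_d$. Therefore $\Psi$ is strictly concave in $r$, and $Z_*$ decreases strictly from $1$ to $0$. Let $r_*:(0,1)\to(0,\infty)$ be the inverse of $Z_*$. Then $\Psi(Z,r)$ has the sign of $r_*(Z)-r$, and $\partial_r\Psi(Z,r_*(Z))<0$.

We start all cells from the equilibrium associated with $u=1$, where $A>0$ and $Z<1$. Since $\dot Z\le\chi s^{n-1}(1-Z)$, Lemma~\ref{lem:forget} shows that the state stays in
\[\mathcal K:=\{A_{\min}\le Z<1,\ 0\le r\le1/A_{\min}\}.\]
The next two lemmas compare $B$ with functions of the instantaneous light, up to time derivatives.

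\begin{lemma}\label{lem:calib}
Let $0<m\le u_o$ and $Z_m:=Z_*(m)$. There exist a nondecreasing function $W\in C^1(0,1)$ and a continuous function $\cE(Z,r)\ge0$ such that, for every light signal,
\begin{equation}\label{eq:calib}
B+\cE(Z,r)=f_m(u)+\frac{\mathrm d}{\mathrm dt}\big[f'(m)\ln A-W(Z)\big].
\end{equation}
The function $\cE$ vanishes at $(Z_m,m)$, and is bounded away from zero on $\mathcal K$ outside any neighborhood of this point. It is smooth near this point, $\partial_r\cE(Z,r_*(Z))=0$ for $Z$ close to $Z_m$, and
\begin{equation}\label{eq:K}
\frac{s(m)^2}2\,\partial_r^2\cE(Z_m,m)=K(m):=\frac{1-k_d^2m}{\Delta(m)}+\frac{(\kappa-k_d+k_d^2)\,m}{\Delta(m)^2}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $r_*=r_*(Z)$ and define
\[P(Z):=\frac{\big(Zb'(r_*)-f'(m)\big)_+}{|\partial_r\Psi(Z,r_*)|},\qquad W':=\frac P{\chi Z},\qquad
\cE:=f_m(r)-Zb(r)-P(Z)\Psi .\]
Identity~\eqref{eq:calib} follows from~\eqref{eq:Zr} and~\eqref{eq:B}. Note that $f'(m)\ge0$, and that $f_m>f$ on $[0,\infty)\setminus\{m\}$ by~\eqref{eq:tangent}.

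Suppose that $P(Z)>0$, so that $b'(r_*)>0$. The function $b$ is concave on $[0,2/k_d]$ and decreasing beyond $1/k_d$, so it lies below its tangent at $r_*$. The same holds for $\Psi(Z,\cdot)$, strictly away from $r_*$. By the choice of $P$,
\[Zb(r)+P\Psi\le f(r_*)+f'(m)(r-r_*),\]
and hence
\begin{equation}\label{eq:gap}
\cE(Z,r)\ge f_m(r_*)-f(r_*)\ge0 .
\end{equation}
The first inequality is an equality exactly when $r=r_*$, and the second exactly when $Z=Z_m$. The present case includes all $Z$ near $Z_m$, because $f'=Z_*b'+Z_*'b<Z_*b'$. It also includes all $Z$ near $1$, because $b'(0)=1>f'(m)$.

Suppose now that $P(Z)=0$, so that $Z\ne Z_m$. For $r\le r_*$ we have $Zb(r)\le f(r)\le f_m(r)$. These cannot both be equalities, so $\cE>0$. For $r\ge r_*$ we have $Zb'(r)\le\max(Zb'(r_*),0)\le f'(m)$. Thus $\cE$ is nondecreasing in $r$ there, and is again positive.

As $Z\to1$, the middle term of~\eqref{eq:gap} tends to $f_m(0)>0$. Together with compactness, this gives the uniform lower bound on $\mathcal K$. Finally, $\partial_r\Psi(Z_*(r),r)=s^{n-1}Z_*'/Z_*^2$ gives $P(Z_m)=f(m)s(m)/\Delta(m)$, and~\eqref{eq:K} follows from~\eqref{eq:derivs}. We have $K(m)>0$ because $k_dm\le k_du_o=\sqrt{k_d\chi}<1$.
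\end{proof}

\begin{remark}\label{rem:flash}
The bracket in~\eqref{eq:calib} is bounded from above on $\mathcal K$. Hence, under~\eqref{eq:hyp}, a bounded light signal of mean $m\in(0,u_o]$ never yields more long-run growth than the constant light $m$, whatever its shape and frequency.
\end{remark}

\begin{lemma}\label{lem:convex}
Let $\lambda\ge f$ be convex, nonincreasing and Lipschitz on $[0,\infty)$. Then $V_3(H)\le\rho_H(\lambda)$.
\end{lemma}

\begin{proof}
We may assume that $\lambda$ is $C^1$. Indeed, we can replace it by $\alpha^{-1}\int_u^{u+\alpha}\lambda+\alpha\,\mathrm{Lip}(\lambda)$ and let $\alpha\to0$. Convexity gives $\lambda(u)\ge\lambda(r)+\lambda'(r)(u-r)$, and~\eqref{eq:B} gives $B\le\lambda(r)(1-Zs^{1-n}\Psi)$. Using~\eqref{eq:Zr}, we obtain
\[B-\lambda(u)\le-Q(Z,r)\Psi-\frac{\lambda'(r)}{s}\,\dot r,
\qquad Q(Z,r):=\lambda(r)Zs^{1-n}-\chi\lambda'(r).\]
The function $Q$ is nonincreasing in $r$, and $\Psi$ has the sign of $r_*(Z)-r$. Therefore $Q(Z,r)\Psi\ge Q(Z,r_*(Z))\Psi$, and
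\[B-\lambda(u)\le-\frac{Q(Z,r_*(Z))}{\chi Z}\,\dot Z-\frac{\lambda'(r)}{s(r)}\,\dot r .\]
The right-hand side is the time derivative of a bounded function on $\mathcal K$. Since $\langle\lambda(u)\rangle_T=\rho_H(\lambda)$, the result follows.
\end{proof}

For $m>u_o$, formula~\eqref{eq:tangent} shows that $f_m$ crosses $f$ at
\[u_c(m):=\frac{1+2\kappa m}{\kappa(\kappa m^2-1)} .\]
This function decreases from $+\infty$ to $u_i$ on $(u_o,u_i]$.

\begin{theorem}\label{thm:three}
Assume~\eqref{eq:hyp}.
\begin{enumerate}
\item[(i)] If $\bar u_H\le u_o$, then $V_3(H)=f(\bar u_H)$, the value of perfect mixing.
\item[(ii)] If $\bar u_H>u_o$, there is $m\in(u_o,u_i]$ such that $\int_{u\le u_c(m)}(u-m)\D\rho_H=0$, and
\[V_3(H)=\rho_H\big([0,u_c(m)]\big)\,f(m)+\int_{u>u_c(m)}f\D\rho_H .\]
This is the value obtained by leaving the (possibly empty) surface layer $u>u_c(m)$ unmixed and mixing the rest perfectly.
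\item[(iii)] For every $Y>0$,
\[V_3^*(Y)=f\Big(\min\Big\{u_s\frac{1-e^{-Y}}Y,\ u_o\Big\}\Big).\]
If $\bar u_Y\le u_o$, the flat topography is the only maximizer. Otherwise the maximizers are the topographies with $\bar u_H=u_o$, and none of them is flat.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in (i) and (ii) come from Lemma~\ref{lem:real}. For the upper bound in (i), average~\eqref{eq:calib} with $m=\bar u_H$. The bracket is bounded from above, so $J_3\le\rho_H(f_m)=f(m)$.

In (ii), the integral $\int_{u\le u_c(m)}(u-m)\D\rho_H$ is continuous in $m$. It tends to $\bar u_H-u_o>0$ as $m\downarrow u_o$ and is nonpositive at $m=u_i$, so it has a zero $m$. The function $\lambda:=\max(f_m,f)$ equals $f_m$ up to $u_c(m)\ge u_i$ and $f$ afterwards. It is therefore convex, nonincreasing and Lipschitz. Lemma~\ref{lem:convex} applies, and $\rho_H(\lambda)$ is the stated value.

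The value in (ii) is smaller than $f(u_o)$. Moreover, $\bar u_H$ takes every value in $(0,\bar u_Y]$ on the convex set of topographies of mean $Y$, since it tends to $0$ when $H$ concentrates in a narrow trench. Statement (iii) now follows from (i) and~\eqref{eq:jensen}.
\end{proof}

The mean light $\bar u_Y$ decreases with $Y$. The condition $\bar u_Y\le u_o$ therefore reads $Y\ge Y_3$, for a threshold $Y_3$ which vanishes if and only if $u_s\le u_o$.

\subsection{Stirring with bounded energy}

We say that a flow has \emph{vertical speed at most $w$} if $t\mapsto y_t$ is almost surely locally absolutely continuous and $\limsup_T\langle\dot y^2\rangle_T\le w^2$. Let $V_3^*(Y;w)$ be the supremum of $J_3$ over all such flows and all topographies of mean $Y$.

\begin{theorem}\label{thm:energy}
Assume~\eqref{eq:hyp} and $m:=\bar u_Y\le u_o$. Let $\Gamma:=\frac12(u_s+u_b)-m$, and let $K$ be given by~\eqref{eq:K}. Then
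\[V_3^*(Y;w)=f(m)-\frac{K(m)\,\Gamma^2}{w^2}+o(w^{-2})\qquad\text{as }w\to\infty .\]
For any positive multiple $q$ of $2\pi/L$, this expansion is attained in the flat pond by the steady rolls with stream function
\begin{equation}\label{eq:rolls}
\psi(x,y)=\frac wq\sqrt{\frac2\Gamma}\ \phi(y)\cos qx,\qquad \phi(y):=\sqrt{u_s(1-e^{-y})-my}.
\end{equation}
\end{theorem}

\begin{proof}
The function $\phi^2$ is strictly concave, vanishes at $0$ and $Y$, and has derivative $u-m$. Integration by parts gives
\begin{equation}\label{eq:Gamma}
\frac1Y\int_0^Y\phi^2\D y=\frac1Y\int_0^Y\Big(\frac Y2-y\Big)(u-m)\D y=\Gamma>0 .
\end{equation}

\emph{Lower bound.} The nonzero level sets of $\psi$ are compact subsets of the open pond. Hence $\dot x=\partial_y\psi$, $\dot y=-\partial_x\psi$ defines a flow, and $\langle\dot y^2\rangle_T=w^2$ by~\eqref{eq:Gamma}. Along each trajectory,
\[\ddot y=\frac{2w^2}\Gamma\,\phi\phi'\,(\sin^2qx+\cos^2qx)=\frac{w^2}\Gamma\,(u-m).\]
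Thus $\zeta:=\Gamma\dot y/w^2$ satisfies
\[\dot\zeta=u-m,\qquad \zeta=O(w^{-1}),\qquad \langle\zeta^2\rangle_T=\Gamma^2/w^2 ,\]
and $\zeta$ has the primitive $\Gamma y/w^2=O(w^{-2})$. Here and below, all estimates are uniform over the trajectories.

Write~\eqref{eq:han} as $\dot S=(M+\dot\zeta N)S$, where $S=(A,B,C)$ and the constant matrices $M,N$ have zero column sums. Let $S_m$ be the equilibrium of $M$. The vector $\tilde S:=e^{-\zeta N}S$ satisfies
\[\frac{\mathrm d}{\mathrm dt}(\tilde S-S_m)=M(\tilde S-S_m)+\zeta\,(MN-NM)\tilde S+O(w^{-2}).\]
By Lemma~\ref{lem:forget}, $e^{tM}$ decays exponentially on zero-sum vectors. Duhamel's formula first gives $\tilde S-S_m=O(w^{-1})$ for large $t$. We may then replace $\tilde S$ by $S_m$ in the forcing term. Integrating this term by parts, with the above primitive of $\zeta$, gives $\tilde S-S_m=O(w^{-2})$ for large $t$.

By~\eqref{eq:Zr}, the flow $e^{\zeta N}$ preserves $Z$ and satisfies $\mathrm dr/\mathrm d\zeta=s$. For large $t$ we therefore have
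\[Z=Z_m+O(w^{-2}),\qquad r=m+s(m)\zeta+O(w^{-2}).\]
Since $\cE$ and its gradient vanish at $(Z_m,m)$, it follows that $\cE=K(m)\zeta^2+O(w^{-3})$. The bracket in~\eqref{eq:calib} is bounded for large $t$, so
\[J_3=f(m)-K(m)\Gamma^2w^{-2}+O(w^{-3}).\]

\emph{Upper bound.} Fix $0<K'<K(m)$. By Lemma~\ref{lem:calib} and Taylor's formula in $r$ about $r_*(Z)$, we have $\cE\ge K'(r-r_*(Z))^2/s(m)^2$ near $(Z_m,m)$. Multiply $(r-r_*(Z))/s(m)$ by a smooth cutoff that has values in $[0,1]$, has small support, and equals $1$ near this point. We obtain a smooth function $\varphi(Z,r)$ with $\cE\ge K'\varphi^2$ everywhere. By~\eqref{eq:Zr}, its time derivative $\dot\varphi$ is a bounded continuous function of $(Z,r,u)$, equal to $u-m$ at $(Z_m,m)$.

Take $w_j\to\infty$, topographies $H_j$ of mean $Y$, and flows of vertical speed at most $w_j$ whose deficits $e_j:=f(m)-J_3$ tend to $0$. In view of the lower bound, it suffices to prove that $\liminf w_j^2e_j\ge K'\Gamma^2$. For each $j$, let $\langle\cdot\rangle$ denote the limit along a sequence $T\to\infty$ that realizes $J_3$ and makes the finitely many averages below converge.

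By~\eqref{eq:calib} and~\eqref{eq:jensen}, $\langle\cE\rangle\le e_j$. The uniform lower bound in Lemma~\ref{lem:calib} then gives
\begin{equation}\label{eq:conc}
\big\langle|Z-Z_m|+|r-m|\big\rangle\to0\qquad\text{as }j\to\infty .
\end{equation}
Since $u-r=-\dot A/A$, we get $\bar u_{H_j}=\langle r\rangle\to m$. This means that
\[\int_0^L\big(e^{-H_j}-e^{-Y}+e^{-Y}(H_j-Y)\big)\D x\to0 .\]
By strict convexity, $H_j\to Y$ in measure. The convergence also holds in $L^1$, because the $H_j$ are positive with mean $Y$.

Set $\vartheta(y):=Y/2-\min(y,Y)$. From~\eqref{eq:conc}, the $L^1$ convergence and~\eqref{eq:Gamma}, we obtain
\[\langle\vartheta(y)\dot\varphi\rangle=\langle\vartheta(y)(u-m)\rangle+o(1)\to\Gamma .\]
On the other hand, $\vartheta$ is bounded and $1$-Lipschitz. Integration by parts in time and the Cauchy--Schwarz inequality give
\[\langle\vartheta(y)\dot\varphi\rangle^2\le\langle\dot y^2\rangle\langle\varphi^2\rangle\le w_j^2e_j/K' .\]
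Hence $\liminf w_j^2e_j\ge K'\Gamma^2$, and we let $K'\to K(m)$.
\end{proof}

\begin{remark}\label{rem:total}
In the flat pond, the same expansion holds if we allow only smooth steady fields and bound the total kinetic energy, $\langle\varepsilon^2\dot x^2+\dot y^2\rangle_T\le w^2$. To see this, replace $\phi\cos qx$ in~\eqref{eq:rolls} by $\Theta(\phi\cos qx)$. Here $\Theta$ is smooth, $0\le\Theta'\le1$, $\Theta'=0$ near $0$, and $\Theta'=1$ outside $[-\alpha,\alpha]$. For fixed $w$, this modifies a fraction of the trajectories that vanishes with $\alpha$, and it strictly lowers the vertical energy. The horizontal velocity is now $O(1/q)$, while the law of $(y_t)$ does not depend on $q$. It remains to take $q$ large.
\end{remark}

\subsection{The reduced model}

We begin with the static problem. For $\rho\in\mathcal P$, let $\widehat F(\rho)$ be the maximum of $\int F_1\D\pi$ over the splittings of $\rho$, which is attained by compactness. This is the concave envelope of $F_1$. Call $\lambda\in C([0,u_s])$ a \emph{price} if $\nu(\lambda)\ge F_1(\nu)$ for all $\nu\in\mathcal P$. We use the duality formula
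\begin{equation}\label{eq:dual}
\widehat F(\rho)=\inf\{\rho(\lambda):\ \lambda\text{ is a price}\}.
\end{equation}
It holds for any bounded upper semicontinuous objective on the probability measures of a compact metric space. See~\cite[Proposition~1]{DK}, or apply the Hahn--Banach theorem to the concave and upper semicontinuous function $\widehat F$.

Set $\gamma:=(g-f(u_o)a)/a(u_s)$ and $u_o':=\min(u_o,u_s)$. We have $a'/g'=\kappa u(u+2)$, which increases and equals $1/f(u_o)$ at $u_o$. Hence $\gamma$ is strictly increasing on $[0,u_o]$.

\begin{lemma}\label{lem:price}
For a suitable constant $c$, let $\mathcal L$ be the closed convex set of $c$-Lipschitz prices $\lambda$ such that $\lambda-\gamma$ is nondecreasing on $[0,u_o']$. For every $\rho\in\mathcal P$, the infimum in~\eqref{eq:dual} is attained in $\mathcal L$. In particular, $\widehat F$ is continuous.
\end{lemma}

\begin{proof}
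By density, the inequality defining a price need only be checked for finitely supported $\nu$. Let $c_0$ be the Lipschitz constant of $F_1$. If $\lambda$ is a price, then so is the smaller, $c_0$-Lipschitz function $\min_v(\lambda(v)+c_0|u-v|)$. This is seen by moving each atom of $\nu$ to a minimizing $v$.

Next, suppose that $\tilde\nu$ is obtained from $\nu$ by moving atoms to the right inside $[0,u_o']$. Since $F_1\le f(u_o)$ and $a$ is increasing,
\[F_1(\tilde\nu)-F_1(\nu)=\frac{(\tilde\nu-\nu)\big(g-F_1(\nu)a\big)}{\tilde\nu(a)}\ge(\tilde\nu-\nu)(\gamma).\]
We can therefore lower $\lambda$ on $[0,u_o']$ to $\gamma(u)+\min_{[u,u_o']}(\lambda-\gamma)$ and still have a price. So every price dominates an element of $\mathcal L$, with $c:=c_0+2\,\mathrm{Lip}(\gamma)$. Prices are nonnegative, and the Arzel\`a--Ascoli theorem gives a minimizer.
\end{proof}

To $\nu\in\mathcal P$ we associate the point $(D,p):=(1/\nu(a),F_1(\nu))$, and we use primes for a second measure $\nu'$. With $d:=1/a$, this point is the barycenter of the curve $u\mapsto(d(u),f(u))$ for the weights $a\nu/\nu(a)$. Define
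\[\ell_{D,p}(u):=p+D\big(g(u)-p\,a(u)\big)=p+D\,a(u)\big(f(u)-p\big).\]
Then
\begin{equation}\label{eq:ell}
\nu'(\ell_{D,p})-p'=-\frac{(p'-p)(D'-D)}{D'} .
\end{equation}
Given a price $\lambda$, we say that $\nu$ is \emph{tight} if $\nu(\lambda)=F_1(\nu)$. The following lemma adapts the geometric arguments of~\cite{RS} to our setting.

\begin{lemma}\label{lem:tight}
Let $\lambda$ be a price.
\begin{enumerate}
\item[(a)] A tight measure is either a Dirac mass or is carried by exactly two points $u_-<u_+$. In the second case, $u_-u_+\le u_o^2$ and $\lambda(u_-)\le\lambda(u_+)$.
\item[(b)] The intervals $[u_-,u_+]$ of tight two-point measures are totally ordered by inclusion.
\item[(c)] At most one tight Dirac mass is located in $[0,u_o]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be tight. Differentiating the price inequality at $\nu$ in the direction $\delta_u-\nu$ gives $\lambda\ge\ell_{D,p}$. Equality holds on $\supp\nu$, since $\nu(\ell_{D,p})=p$. By~\eqref{eq:ell},
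\begin{align}
(p'-p)(D'-D)&\le0\quad\text{if }\supp\nu'\subset\supp\nu,\label{eq:in}\\
(p'-p)(D'-D)&\ge0\quad\text{if }\nu'\text{ is tight}.\label{eq:out}
\end{align}
Statement (c) follows from~\eqref{eq:out}, because $d$ is strictly decreasing and $f$ is strictly increasing on $[0,u_o]$.

The polynomials $1+u$, $u$ and $\Delta$ are linearly independent, so a line meets the curve $(d,f)=(1+u,u)/\Delta$ at most twice. If $\supp\nu$ had three points or more, $(D,p)$ would be interior to the convex hull of its image on the curve. This contradicts~\eqref{eq:in}. If it has two points, then $d(u_+)<D<d(u_-)$, and~\eqref{eq:in} gives $f(u_-)\le p\le f(u_+)$. Hence
\[\lambda(u_-)=\ell_{D,p}(u_-)\le p\le\ell_{D,p}(u_+)=\lambda(u_+).\]
Since $f(u_+)-f(u_-)$ has the sign of $1-\kappa u_-u_+$, this proves (a).

For (b), let $\nu$ and $\nu'$ be tight two-point measures. If $(D,p)=(D',p')$, then $(\nu+\nu')/2$ is tight, and the supports coincide by (a). Otherwise, \eqref{eq:out} allows us to assume that $D\ge D'$, $p\ge p'$ and $Dp>D'p'$. The function $(1+u)(\ell_{D,p}-\ell_{D',p'})$ is a quadratic polynomial with leading coefficient $-\kappa(Dp-D'p')<0$. It is nonnegative at $u_\pm$ and nonpositive at $u_\pm'$, so $u_\pm'\notin(u_-,u_+)$. If $u_+'\le u_-$, then $D'>D$, which is excluded. If $u_-'\ge u_+$, then $u_-'<u_o$ gives $p<f(u_+)\le f(u_-')\le p'$, which is also excluded. Hence $[u_-,u_+]\subset[u_-',u_+']$.
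\end{proof}

\begin{theorem}\label{thm:reduced}
For every topography, $V_1(H)=\widehat F(\rho_H)$. Each measure in the support of an optimal splitting of $\rho_H$ is a Dirac mass, or is carried by two points $u_-<u_+$ with $u_-u_+\le u_o^2$. These pairs are nested, and at most one of the Dirac masses lies in $[0,u_o]$. In particular, perfect mixing is never optimal.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:real} gives $V_1(H)\ge\widehat F(\rho_H)$. For the converse we use occupation measures, as in~\cite{GR}. Given a flow, choose times $T\to\infty$ that realize $J_1$ and along which the law of $(D,u)$ under $\langle\cdot\rangle_T$ converges weakly. In the limit, $u$ has law $\rho_H$. Its conditional laws $\nu_D$ given $D$ therefore form a splitting of $\rho_H$.

For every continuous $\varphi$, the quantity $\varphi(D)(1-a(u)D)$ is the time derivative of a bounded function, by~\eqref{eq:red}. Its limiting mean is thus zero. It follows that $D\,\nu_D(a)=1$ almost surely, and
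\[J_1=\mathbb E\big[D\,\nu_D(g)\big]=\mathbb E\big[F_1(\nu_D)\big]\le\widehat F(\rho_H).\]

If $\pi$ is an optimal splitting and $\lambda$ an optimal price, then $\int(\nu(\lambda)-F_1(\nu))\D\pi=0$. The integrand is continuous and nonnegative, so every $\nu\in\supp\pi$ is tight. Lemma~\ref{lem:tight} gives the remaining statements.
\end{proof}

\begin{remark}
Since $\rho_H$ has no atoms, almost all the light-limited water ($u<u_o$) takes part in an exchange. In a flat pond, the water with $u>u_o^2/u_b$ never does. For the shortest constant-volume raceway tested in~\cite{BLS1}, the best permutation fixes the top layer and reverses the six others. This is a nested pattern of the kind described by Theorem~\ref{thm:reduced}.
\end{remark}

We now let the topography vary.

\begin{theorem}\label{thm:topo}
There is a threshold $Y_1\in[0,\infty)$, which depends only on $u_s$ and $\kappa$ and vanishes if and only if $u_s\le u_o$, with the following properties.
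\begin{enumerate}
\item[(i)] If $Y\ge Y_1$, the flat topography is the unique maximizer of $V_1$ among the topographies of mean $Y$.
\item[(ii)] If $Y<Y_1$, then $V_1^*(Y)=V_1(Y_1)>V_1(Y)$.
\end{enumerate}
Moreover, $Y\mapsto V_1(Y)$ is strictly increasing below $Y_1$ and strictly decreasing above it.
\end{theorem}

\begin{proof}
\emph{Step 1: shape of an optimal price.} Fix $Y>y_o:=\ln(u_s/u_o')$, so that $u_b<u_o'$. Let $\lambda\in\mathcal L$ be optimal for $\rho_Y$, and set $\lambda_b:=\lambda(u_b)$. Then $\lambda<\lambda_b$ on $[0,u_b)$ and $\lambda>\lambda_b$ on $(u_b,u_o']$. Consider the relatively open set
\[O:=\{u\in(u_o,u_s]:\ \lambda(u)<\lambda_b\}.\]
The measures in the support of an optimal splitting are tight and carried by $[u_b,u_s]$, and their atoms are dense in this interval. For a two-point measure among them, Lemma~\ref{lem:tight}(a) gives $u_-<u_o$ and $\lambda(u_+)\ge\lambda(u_-)\ge\lambda_b$. So neither of its atoms lies in $O$. Tight Dirac masses are therefore dense in $O$, and $\lambda=f$ on $O$. Since $f$ decreases there, $O$ is empty or is an interval ending at $u_s$. It follows that, for some $y^\dagger\in[0,Y)$, the function
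\[\Lambda(\xi):=\int_0^\xi\big(\lambda(u_se^{-y})-\lambda_b\big)\D y\]
is decreasing and strictly convex on $[0,y^\dagger]$, nondecreasing on $[y^\dagger,Y]$, and strictly decreasing on $[Y,\infty)$.

\emph{Step 2: an alternative.} By~\eqref{eq:rho}, \eqref{eq:dual} and Theorem~\ref{thm:reduced}, every topography $H$, of any mean, satisfies
\begin{equation}\label{eq:Lambda}
V_1(H)\le\lambda_b+\frac{\int_0^L\Lambda(H)\D x}{\int_0^LH\D x},
\end{equation}
with equality for $H\equiv Y$. There are two cases.

(A) Suppose that $\lambda_b\le V_1(Y)$, that is, $\Lambda(Y)\ge0$. Then $\Lambda\le\Lambda(Y)$, with strict inequality beyond $Y$. By~\eqref{eq:Lambda}, the flat topography is the unique maximizer of mean $Y$, and $V_1(Y')<V_1(Y)$ for all $Y'>Y$.

(B) Suppose that $\lambda_b>V_1(Y)$, that is, $\Lambda(Y)<0$. Then $\Lambda(\xi)/\xi$ is strictly increasing on $(0,Y]$. This follows from strict convexity up to $y^\dagger$, and afterwards from the fact that $\Lambda$ is negative and nondecreasing. By~\eqref{eq:Lambda}, $V_1(Y')<V_1(Y)$ for all $Y'<Y$.

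\emph{Step 3: the threshold.} If $u_s\le u_o$, then $y_o=0$ and $O$ is empty. Case (A) always holds, and we take $Y_1=0$.

Assume now that $u_s>u_o$. The function $Y\mapsto V_1(Y)$ is continuous and positive, and $V_1(Y)\le\rho_Y(g)\to0$ as $Y\to\infty$. For $Y\le y_o$, Theorem~\ref{thm:reduced} allows no pairs. So $V_1(Y)=\rho_Y(f)$ on $(0,y_o]$, where it is increasing and smaller than $f(u_o)$. For $Y$ slightly above $y_o$, continuity gives $\lambda_b\ge f(u_b)>V_1(Y)$, which is case (B). Hence $V_1(Y)$ attains its maximum at some $Y_1>y_o$.

Case (B) is impossible for $Y>Y_1$, and case (A) is impossible for $y_o<Y<Y_1$. This proves the monotonicity statement, as well as (i) for $Y>Y_1$. Now let $Y\to Y_1$ from each side. The Arzel\`a--Ascoli theorem gives two optimal prices in $\mathcal L$ for $\rho_{Y_1}$, one with $\lambda_b\le V_1(Y_1)$ and one with $\lambda_b\ge V_1(Y_1)$. A convex combination of them is optimal and has $\lambda_b=V_1(Y_1)$. For this price, case (A) holds and $\Lambda\le0$. This proves (i) at $Y_1$, and~\eqref{eq:Lambda} gives $V_1(H)\le V_1(Y_1)$ for every topography $H$.

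Finally, let $Y<Y_1$. Choose topographies of mean $Y$ that converge in $L^1$ to $Y_1$ on a fraction $Y/Y_1$ of the raceway, and to $0$ elsewhere. Then $\rho_H\to\rho_{Y_1}$, so $V_1(H)\to V_1(Y_1)$. This proves (ii).
\end{proof}

\subsection{Areal productivity}

As in~\cite{BLSS}, let the extinction depend on the biomass concentration $X$ through $\varepsilon=\varepsilon_0X+\varepsilon_1$, with $\varepsilon_0>0$. For a pond of mean water depth $h_0$ we have $Y=\varepsilon h_0$, and the areal productivity is $\Pi=\bar\mu Xh_0$.

\begin{corollary}\label{cor:prod}
Consider the reduced model, or the three-state model under~\eqref{eq:hyp}. Suppose that a non-flat pond with concentration $X$ has a positive supremum of $\Pi$ over all flows. Then the flat pond of the same volume has a strictly larger supremum for some concentration $X'\ge X$.
\end{corollary}

\begin{proof}
If $Y\ge Y_i$, take $X'=X$ and use the uniqueness in Theorem~\ref{thm:three} or Theorem~\ref{thm:topo}. Otherwise, choose $X'>X$ so that the optical depth becomes $Y_i$. The same theorems give $V_i(Y_i)\ge V_i(H)$, and the factor $X$ has strictly increased.
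\end{proof}

\section{Numerical values}\label{sec:num}

\subsection{Parameter setting}

The constant-volume pond of~\cite{BLSS} corresponds to $\tau=0.25\,\mathrm s$, $\kappa=0.299/1.7$, $u_s=23.5$ and $Y=\ln100$. Thus $u_o\approx2.384$, $\bar u_Y\approx5.052$ and $Y_3\approx9.86$. No simulation is needed below. All the integrals follow from $\int g\D u/u=\ln(1+u)$, from $a=1+\kappa(u-g)$, and from
\[\int f\,\frac{\mathrm du}u=\frac1\beta\ln\frac{2\kappa u+1-\beta}{2\kappa u+1+\beta},\qquad\beta:=\sqrt{1-4\kappa}.\]

\subsection{Results}

\begin{table}[ht]
\caption{Gross growth $J_i$ in the pond of~\cite{BLSS}.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & reduced model & three-state model\\ \hline
flat bottom, no vertical motion & $0.3943$ & $0.3943$\\ \hline
flat bottom, perfect mixing & $0.3656$ & $0.4793$\\ \hline
flat bottom, best flow & in $[0.4031,\,0.4232]$ & $0.4964$\\ \hline
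best topography and flow & same as above & $0.5438$\\ \hline
\end{tabular}
\end{center}
\end{table}

For the reduced model, the lower bound in Table~\ref{tab} comes from mixing only the water with $u\le7$. The upper bound comes from the explicit price of Appendix~\ref{app:price}. Since $V_1(3.3)\ge\rho_{3.3}(f)>0.429>V_1(\ln100)$, Theorem~\ref{thm:topo} shows that $\ln100>Y_1$. The flat bottom is therefore optimal, and no flow over any topography gains more than $7.4\%$ over the laminar flat pond. Perfect mixing loses about $7\%$. These conclusions agree with the computations of~\cite{BLS1}. There, permutation devices gain about $3.5\%$, and the additional gain from the topography falls from $0.148\%$ to $0.001\%$ as the lap is shortened from $100\,$m to $1\,$m.

For the three-state model, Theorem~\ref{thm:three}(ii) gives $m\approx3.29$ and $u_c(m)\approx13.6$. The best splitting in the flat pond leaves the top $12\%$ of the water unmixed and gains $26\%$. Optimizing the topography as well gives $38\%$.

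Theorem~\ref{thm:energy} indicates the speeds that such limits require. For a dense culture with $Y=30$, the leading term of the relative loss is $K\Gamma^2/(f(m)w^2)\approx165/w^2$. The physical vertical speed is $wh_0/(Y\tau)$. This term equals $10\%$ at about $2.2\,\mathrm{m\,s^{-1}}$ for $h_0=0.4\,$m, and at about $5\,\mathrm{cm\,s^{-1}}$ for $h_0=1\,$cm. These two figures are only indicative, since they ignore the remainder in the expansion.

\section{Conclusions and future works}\label{sec:concl}

Incompressibility alone determines a sharp ceiling for algal growth in the Han model, and smooth steady flows come arbitrarily close to it. Unsteadiness and randomness cannot raise this ceiling. Neither can a shaped bottom, once the culture is optically thick enough. The two models call for different stirring. The reduced model favors ordered exchanges between pairs of depths, while the three-state model favors perfect mixing, under a still surface layer when the light is strong enough.

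We imposed no momentum equation, so our near-optimal flows would in general need a distributed forcing. It remains to be seen how close a paddle wheel can come to them. It would also be useful to extend Theorem~\ref{thm:energy} to the reduced model and to the case $\bar u_Y>u_o$, and to replace kinetic energy by viscous dissipation.

\begin{thebibliography}{99}\small

\bibitem{BLSS} O.~Bernard, L.-D.~Lu, J.~Sainte-Marie and J.~Salomon, \emph{Topography optimization for enhancing microalgal growth in raceway ponds}, arXiv:2011.04913.

\bibitem{BLS1} O.~Bernard, L.-D.~Lu and J.~Salomon, \emph{Mixing strategies combined with shape design to enhance productivity of a raceway pond}, arXiv:2011.10775.

\bibitem{BLS2} O.~Bernard, L.-D.~Lu and J.~Salomon, \emph{Optimal periodic resource allocation in reactive dynamical systems: application to microalgal production}, arXiv:2103.09630.

\bibitem{Bre} Y.~Brenier, \emph{The least action principle and the related concept of generalized flows for incompressible perfect fluids}, J. Amer. Math. Soc., 2 (1989).

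\bibitem{BG} Y.~Brenier and W.~Gangbo, \emph{$L^p$ approximation of maps by diffeomorphisms}, Calc. Var. Partial Differential Equations, 16 (2003).

\bibitem{CPCR} S.~\v{C}elikovsk\'y, \v{S}.~Pap\'a\v{c}ek, A.~Cervantes-Herrera and J.~Ruiz-Le\'on, \emph{Singular perturbation based solution to optimal microalgal growth problem and its infinite time horizon analysis}, IEEE Trans. Automat. Control, 55 (2010).

\bibitem{DK} P.~Dworczak and A.~Kolotilin, \emph{The persuasion duality}, arXiv:1910.11392, version of October 2019.

\bibitem{DM} P.~Dworczak and G.~Martini, \emph{The simple economics of optimal persuasion}, J. Political Economy, 127 (2019).

\bibitem{FLB} J.~I.~Fierro~U., L.-D.~Lu and O.~Bernard, \emph{Theoretical growth rate of microalgae under high/low-flashing light}, J. Math. Biol., 86 (2023).

\bibitem{GR} V.~Gaitsgory and S.~Rossomakhine, \emph{Linear programming approach to deterministic long run average problems of optimal control}, SIAM J. Control Optim., 44 (2006).

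\bibitem{Han} B.-P.~Han, \emph{A mechanistic model of algal photoinhibition induced by photodamage to photosystem-II}, J. Theoret. Biol., 214 (2002).

\bibitem{KG} E.~Kamenica and M.~Gentzkow, \emph{Bayesian persuasion}, Amer. Econ. Rev., 101 (2011).

\bibitem{Kel} H.~J.~Kelley, \emph{A transformation approach to singular subarcs in optimal trajectory and control problems}, J. SIAM Control, 2 (1964).

\bibitem{Kol} A.~Kolotilin, \emph{Optimal information disclosure: a linear programming approach}, Theoretical Economics, 13 (2018).

\bibitem{NP} A.~Nikandrova and R.~Pancs, \emph{Conjugate information disclosure in an auction with learning}, J. Econom. Theory, 171 (2017).

\bibitem{PCSR} \v{S}.~Pap\'a\v{c}ek, S.~\v{C}elikovsk\'y, D.~\v{S}tys and J.~Ruiz-Le\'on, \emph{Bilinear system as a modelling framework for analysis of microalgal growth}, Kybernetika, 43 (2007), pp.~1--20.

\bibitem{RS} L.~Rayo and I.~Segal, \emph{Optimal information disclosure}, J. Political Economy, 118 (2010).

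\bibitem{SFT} B.~Song, G.~Fantuzzi and I.~Tobasco, \emph{Bounds on heat transfer by incompressible flows between balanced sources and sinks}, arXiv:2208.04421.

\bibitem{Tob} I.~Tobasco, \emph{Optimal cooling of an internally heated disc}, arXiv:2110.13291.

\end{thebibliography}

\appendix

\section{Realization of splittings by steady flows}\label{app:real}

We prove Lemma~\ref{lem:real}. The coordinates
\[\theta=\frac1{LY}\int_0^xH,\qquad \xi=\frac y{H(x)}\]
map $\Omega_H$ onto $(\R/\mathbb Z)\times(0,1)$ with constant Jacobian. Let $U(\theta,\xi)$ be the light in these coordinates. Write $\pi$ as the law of a Borel map $\xi\mapsto\nu_\xi$ on $(0,1)$, and let $U^*(\cdot,\xi)$ be the quantile function of $\nu_\xi$. Both $U$ and $U^*$ have law $\rho_H$.

We first construct smooth area-preserving diffeomorphisms $\Phi$ of the unit square, equal to the identity near its boundary, for which $\|U\circ\Phi-U^*\|_{L^1}$ is arbitrarily small. The argument is standard, see~\cite{BG}. Let $U_j$ and $U_j^*$ be the averages of $U$ and $U^*$ over the squares of a $j\times j$ grid. Sorting their values gives a permutation $\Sigma$ of the squares for which $\|U_j\circ\Sigma-U_j^*\|_{L^1}$ equals the $W_1$ distance between their laws. This distance is at most $\|U-U_j\|_{L^1}+\|U^*-U_j^*\|_{L^1}$, which tends to $0$.

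The permutation $\Sigma$ is a product of exchanges of adjacent squares. Consider one exchange, and let $G$ be the gauge of a smooth centrally symmetric convex set that nearly fills the union of the two squares. All orbits of the Hamiltonian $G^2$ have the same period, and its half-period map is the central symmetry. Replace $G^2$ by a smooth function of $G^2$ which is constant near $G=0$ and near $G=1$, and has derivative $1$ on most of the interval between. We obtain a smooth area-preserving map that exchanges the two squares up to a set of arbitrarily small area. Composing these maps gives $\Phi$.

Now push forward the field $\omega\,\partial_\theta$ by $\Phi$. The resulting field is smooth, steady, divergence-free and tangent to the boundary. A cell on the streamline labelled $\xi$ receives the light $U\circ\Phi(\theta+\omega t,\xi)$. Let $\tilde\nu_\xi$ be the law of $U\circ\Phi(\cdot,\xi)$. As $\omega\to\infty$, the coefficients of the linear equations~\eqref{eq:han} and~\eqref{eq:red} converge weakly-$*$ to their averages under $\tilde\nu_\xi$. The solutions therefore converge to those of the averaged equations on bounded time intervals, uniformly in the phase and in the initial state. By Lemma~\ref{lem:forget}, the convergence is uniform on $[0,\infty)$.

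The averaged solutions tend to equilibria with $B=F_3(\tilde\nu_\xi)$ and $D=1/\tilde\nu_\xi(a)$, respectively. Dominated convergence gives $J_i\to\int_0^1F_i(\tilde\nu_\xi)\D\xi$. This limit differs from $\int F_i\D\pi$ by at most $\mathrm{Lip}(F_i)\,\|U\circ\Phi-U^*\|_{L^1}$, which proves the lemma.

\section{An explicit price}\label{app:price}

We use the parameters of Section~\ref{sec:num}. The curve $(d(u),f(u))$, $0\le u\le\infty$, is the graph of a concave function of $d$, because its slope
\[\frac{f'}{d'}=\frac{\kappa u^2-1}{\kappa u(u+2)}\]
increases with $u$. Let $v:=1/(8\kappa)\approx0.7107$, so that $p_0:=f(8)=f(v)$. Let $\mathcal G$ be the nondecreasing curve made of the arc $u\ge8$ and the segment $[d(v')\,,d(v)]\times\{p_0\}$, where $v'=8$. Set $\lambda:=\max_{(D,p)\in\mathcal G}\ell_{D,p}$.

For any $\nu'\in\mathcal P$, the point $(D',p')$ lies on or below the concave graph. If $p'\le p_0$, it shares its second coordinate with a point of the arc. Otherwise it shares its first coordinate with a point of the segment. In both cases~\eqref{eq:ell} gives $\nu'(\lambda)\ge p'$, so $\lambda$ is a price.

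From $\ell_{D,p}=f+a\,(d-D)(p-f)$ we find
\[\lambda=f\ \text{ on }[8,u_s],\qquad
\lambda=\ell_{d(v),p_0}\ \text{ on }[v,8],\qquad
\lambda=\ell_{d(8),p_0}\ \text{ on }[0,v].\]
The first two formulas follow from the signs of the factors. For the third, let $u\le v$. The product $(d(u)-D)(p-f(u))$ is nonincreasing in $D$ on the segment. It is increasing in $D$ on the arc, because the slope of the arc exceeds $0.72$, whereas
\[\frac{p_0-f(u)}{d(u)-d(8)}=\frac{1-8\kappa u}{\kappa(9u+8)}\le\frac1{8\kappa}<0.72 .\]

With the primitives of Section~\ref{sec:num}, we obtain
\[Y\rho_Y(\lambda)\approx0.31189+1.39318+0.29774-0.05404 .\]
The first term is the integral of $f$ over $u\ge8$, and the second is $p_0\ln(8/u_b)$. The last two are the integrals of $D(g-p_0a)$ over $[v,8]$ and over $[u_b,v]$. Hence $V_1(\ln100)\le\rho_Y(\lambda)<0.4232$.

\end{document}
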